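# When Diffusion Regularization Is Safe: Actor Concentration and the Sample Complexity of KL-Constrained Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-regularized offline reinforcement learning (RL) extracts a fast actor by limiting its reverse KL divergence from a learned model of the data. In general, a small reverse KL does not keep a policy where its cost critic is accurate. We show that concentration of the actor decides whether it does.

Consider horizon $H$, a KL budget $\kappa$ at every state, and actors with Talagrand constant at most $C$, such as $\sqrt C$-Lipschitz one-step generators. The actor's output receives Gaussian noise of variance $v$, which either matches exploration noise in the data or is removed by the diffusion model. Assume bounded behavior commands, a sufficiently $L^2$-accurate model, a Bellman-complete critic class $\mathcal F$ and a maximization oracle. Then fitted Q-iteration gives a policy that is $\varepsilon$-safe, and $\varepsilon$-optimal within the KL budget, from $\tilde O(e^{H\kappa}(8H^2/\varepsilon)^{\theta}\log|\mathcal F|)$ trajectories. The exponent $\theta$ tends to $\max\{2,1+C/v\}$ as the model's lowest noise level tends to zero. Neither pessimism nor a concentrability assumption is needed.

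In the worst case over the action dimension, the factor $e^{H\kappa}$ and the limiting exponent cannot be improved. If the noised actor has infinite Talagrand constant, no polynomial rate holds for its product powers. For fixed-variance Gaussian actors and Gaussian-mixture behavior of the same variance, the ordinary denoising loss suffices, with $\tilde O(e^{2H\kappa}H^4\varepsilon^{-2}\log|\mathcal F|)$ trajectories.

## 1 Introduction

A common recipe for offline RL fits a diffusion model to the logged actions and then trains a cheap actor that stays close to it in reverse KL divergence [5, 7]. Reverse KL is convenient because it can be handled through the score alone. Guo et al. [14] adapted the recipe to constrained RL in DRCORL, where the regularizer is meant to exclude actions whose cost the critic cannot judge.

Two obstacles stand between this recipe and a safety guarantee. First, a policy can put mass $w$ on actions of data probability $we^{-1/w}$ and pay only one nat. For this reason reverse KL is regarded as too weak to control distribution shift [16, 18]. Second, the learned score is accurate only on the data, and the actor is optimized against it. The analysis in [14] avoids both obstacles: it takes the diffusion model to be exact, assumes a uniform bound on the log density ratio, and omits the KL term. This leaves the following question open.

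> *For which actors does a reverse-KL constraint, computed from a learned diffusion model, make offline safety learnable, and at what cost in data?*

The answer depends on the actor, which is usually simplified only for speed. A concentrated actor cannot move a small part of its mass far from the rest. After Gaussian smoothing, its reverse KL therefore controls a Rényi divergence, whatever the behavior policy and the learned model may be. Our contributions are:

① **A guarantee with a learned score.** For noised actors with bounded Talagrand constant and a per-state KL budget, we obtain a safe and near-optimal policy. The required critic and score accuracies are polynomial in $\varepsilon$ (Theorem 3.4). The algorithm uses regression and a per-state maximization oracle.

② **A matching converse.** For an actor $p$, the exponent of $1/\varepsilon$, uniformly over product powers of $p$, is at least the Talagrand constant of the noised actor divided by $v$ (Theorem 5.1). For Gaussian $p$ this meets the upper bound in the limit of low model noise.

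③ **The setting of DRCORL.** For fixed-variance Gaussian actors and matching Gaussian-mixture behavior, no additional noise is needed. The learned denoising loss tracks the true KL uniformly over all actor means, up to a level logarithmic in the inverse score error (Proposition 3.3, Theorem 3.5).

We analyze a constraint that integrates over noise levels. We do not analyze DRCORL's own gradient iteration. Section 5.2 shows that accuracy at its single noise level cannot certify coverage.

## 2 Preliminary

**Constrained MDP.** Episodes have $H$ steps and a fixed initial state. Rewards and costs lie in $[0,1]$ and may be random. A policy $\pi$ has trajectory law $\mathbb P^\pi$, expected total reward $J_r(\pi)$ and expected total cost $J_c(\pi)$. The cost limit is $l$. The data are $n$ independent trajectories of an unknown Markov policy $\mu$. We often suppress dependence on the step and state $(h,s)$.

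**Divergences.** For a law $p$ on $\mathbb R^d$, write $p_u=p*\mathcal N(0,uI)$. The Rényi divergence is $D_q(P\|Q)=\frac1{q-1}\log\mathbb E_Q(dP/dQ)^q$. For $\theta>1$ put $\theta^*=\theta/(\theta-1)$. By Hölder's inequality, for $\varphi\ge0$,

$$D_{\theta^*}(P\|Q)\le k\quad\Longrightarrow\quad \mathbb E_P\varphi\le\big(e^k\,\mathbb E_Q\varphi^\theta\big)^{1/\theta}.\tag{1}$$

The *Talagrand constant* $C_T(p)$ is the least $C$ such that $W_2^2(\rho,p)\le2C\,\mathrm{KL}(\rho\|p)$ for all laws $\rho$. We use these standard facts [13, 24]:

- $C_T(\mathcal N(m,\Sigma))=\|\Sigma\|_{\rm op}$.
- An $L$-Lipschitz image of a standard Gaussian has $C_T\le L^2$.
- $C_T(p^{\otimes k})=C_T(p)$ and $C_T(p_u)\le C_T(p)+u$.

A generator $g(s,z)$ thus needs to be Lipschitz only in its noise input $z$.

**Assumption 2.1.** At each $(h,s)$ we have $\mu=\mathsf G^\star\nu_v$. Here $\nu$ is a law of *commands* in the ball of radius $R$ in $\mathbb R^d$, and $\mathsf G^\star$ is a Markov kernel. The learner holds a *readout* kernel $\mathsf G$ with error $\delta^{\rm out}=\mathbb E_{x\sim\nu_v}\mathrm{KL}(\mathsf G^\star(x)\|\mathsf G(x))$.

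There are two main cases.

- The behavior adds exploration noise to its commands. Both kernels are then the identity.
- The behavior is any bounded policy. Then $\nu=\mu$, the kernel $\mathsf G^\star$ is the exact denoising posterior, and $\mathsf G$ is the final part of the learned reverse diffusion, as in [21].

**The problem.** An *actor* is a law $p$ with finite second moment from a class $\mathcal A$. It is *deployed* as $\mathsf Gp_v$: sample, add noise, apply the readout. Fix a budget $\kappa\ge0$ and a level $\tau_0>0$. Let $\Pi_\kappa$ consist of the policies, possibly randomized and history-dependent, that at every step deploy an actor satisfying

$$\mathrm{KL}(p_{\tau_0}\|\nu_{\tau_0})\le\kappa\quad\text{at the current state.}\tag{2}$$

This condition is implied by $\mathrm{KL}(p\|\nu)\le\kappa$. We assume that some actor satisfies (2) at each state.

An algorithm gives an *$\varepsilon$-solution* if both of the following hold:

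- Any policy it returns has $J_c\le l+\varepsilon$.
- Whenever some $\pi^\star\in\Pi_\kappa$ has $J_c(\pi^\star)\le l$, it returns a policy with $J_r\ge J_r(\pi^\star)-\varepsilon$.

Running with limit $l-\varepsilon$ gives zero violation, against comparators with safety margin $\varepsilon$.

## 3 Methodology

### 3.1 Diffusion Model and Certificate

We index noise by the signal-to-noise ratio $t$. For $y\sim p$ and a Brownian motion $B$, let $Z_t=ty+B_t$, so that $Z_t/t\sim p_{1/t}$. The exact denoiser is $m^p_t(z)=\mathbb E[y\mid Z_t=z]$.

The learner fits a denoiser $\hat m_t$, equivalently a score, and clips it to norm at most $R$. It does so for $t\le T=1/\tau$, where $\tau\in(0,v]$ is the lowest noise level. Levels below $v$ require logged commands, which are the actions themselves when $\nu=\mu$. The model errors are measured on the data only:

$$\delta^{\rm sc}=\tfrac12\int_0^T\mathbb E_\nu\|\hat m_t(Z_t)-m^\nu_t(Z_t)\|^2dt,\qquad \delta=\sum_{h=1}^H\mathbb E^\mu\big[\delta^{\rm sc}+\delta^{\rm out}\big](h,s_h).$$

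The *certificate* of an actor is

$$\hat K(p)=\tfrac12\int_0^T\mathbb E_p\|m^p_t(Z_t)-\hat m_t(Z_t)\|^2dt .$$

It requires no environment data. For a point mass at $m$ we have $m_t^p\equiv m$. Then $\hat K$ is the usual denoising loss at $m$, and one network call estimates it without bias. The next facts are classical [10, 23, 25].

**Proposition 3.1.** *Let $\hat p$ be the law of $Z_T/T$ when $dZ_t=\hat m_t(Z_t)dt+dB_t$ and $Z_0=0$. Then $\mathrm{KL}(p_\tau\|\hat p)\le\hat K(p)$. Also, for every $T_0>0$,*

$$\mathrm{KL}(p_{1/T_0}\|\nu_{1/T_0})=\tfrac12\int_0^{T_0}\mathbb E_p\|m^p_t-m^\nu_t\|^2dt.$$

### 3.2 Diffusion Regularization Yields Coverage

**Proposition 3.2.** *Let $C_T(p)\le C$ and $u>0$. Let $\theta>1$ satisfy $\theta\ge1+C/u$. For every law $\lambda$ on $\mathbb R^d$,*

$$D_{\theta^*}(p_u\|\lambda_u)\le\mathrm{KL}(p\|\lambda).$$

This is a form of reverse hypercontractivity; Section 6 describes its antecedents. What matters here is that nothing is assumed about $\lambda$. We can take $\lambda=\hat p$, however badly the learned score behaves away from the data.

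For Gaussian actors we can instead compare the learned and true divergences at the deployed noise level. Put $\Lambda=2R^2/\tau$.

**Proposition 3.3.** *Let $\tau=v$ and $K(m)=\mathrm{KL}(\mathcal N(m,vI)\|\nu_v)$. Write $\hat K(m)$ for the certificate of the point mass at $m$. For all $m\in\mathbb R^d$ and $\kappa'>0$, we have $D_2(\mathcal N(m,vI)\|\nu_v)\le2K(m)$ and*

$$\Big|\sqrt{\hat K(m)\wedge\kappa'}-\sqrt{K(m)\wedge\kappa'}\Big|^2\le e^{\kappa'}\sqrt{\Lambda\,\delta^{\rm sc}}.$$

The first inequality is a direct consequence of a theorem of W.-K. Chen [8]. The second says that no choice of mean can exploit the score error while the budget stays well below $\frac12\log(1/(\Lambda\delta^{\rm sc}))$.

### 3.3 Safe Policy Extraction

**Algorithm 1.** Let $N=\lceil8H/\varepsilon\rceil$ and $u_\alpha=\alpha r+(1-\alpha)(1-c)$.

1. Let $\hat{\mathcal A}_h(s)=\{p\in\mathcal A:\hat K(p)\le\kappa+1/H\}$. If this set is empty, put one arbitrary actor in it.
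2. For $\alpha\in\{0,1/N,\dots,1\}$, run fitted Q-iteration for $u_\alpha$, maximizing over $\hat{\mathcal A}_h(s)$. Call the greedy policy $\pi^\alpha$.
3. Estimate $\hat J_r(\pi^\alpha)$ and $\hat J_c(\pi^\alpha)$ by fitted Q-evaluation of $u_1$ and $u_0$.
4. Maximize $\sum_\alpha w_\alpha\hat J_r(\pi^\alpha)$ over probability vectors $w$ with $\sum_\alpha w_\alpha\hat J_c(\pi^\alpha)\le l+3\varepsilon/4$. Return the episode-level mixture, or report infeasibility.

A basic optimal solution mixes at most two policies. We assume that $\hat K$ can be evaluated and that the maxima in step 2 are attained measurably. Let $\Delta$ be the largest mean squared error of the regressions in steps 2 and 3 under the data law, divided by $H^2$ (Section 4.1). Put $\eta=1/(3H\sqrt{\kappa+2})$.

**Theorem 3.4 (Concentrated actors).** *Suppose Assumption 2.1 holds, $C_T(p)\le C$ for all $p\in\mathcal A$, $0<\tau<v$ and $\tau_0=\tau/2$. Define*

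$$\theta=\max\Big\{2,\frac{C+v}{v-\tau}\Big\},\qquad \theta'=2+\frac{2C}{\tau},\qquad A=1+e^\kappa\Lambda^{\theta'-1}\eta^{-2\theta'}.$$

*Algorithm 1 gives an $\varepsilon$-solution whenever*

$$\Delta+A\delta\le e^{-H\kappa-2}\Big(\frac{\varepsilon}{8H^2}\Big)^{\theta}.$$

**Theorem 3.5 (Gaussian actors).** *Suppose Assumption 2.1 holds with identity kernels, $\mathcal A$ consists of point masses, and $\tau=\tau_0=v$. Thus deployed actors are $\mathcal N(m,vI)$, and (2) reads $\mathrm{KL}(\pi(\cdot|s)\|\mu(\cdot|s))\le\kappa$. With $A=e^{2\kappa+4}\Lambda\eta^{-4}$, Algorithm 1 gives an $\varepsilon$-solution whenever*

$$\Delta+A\delta\le e^{-2H\kappa-5}\Big(\frac{\varepsilon}{8H^2}\Big)^{2}.$$

Neither theorem depends explicitly on the dimension or on the number of modes of the behavior. In Theorem 3.4, lowering $\tau$ improves $\theta$ but demands a more accurate score. The choice $\tau=v/2$ gives $\theta=2+2C/v$ and $\theta'=2+4C/v$. Theorem 3.5 needs only the logged actions, since the denoisers for $t\le1/v$ are determined by the scores of noised versions of $\mu$. Proofs are in Appendix A.

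## 4 Practical Algorithm

### 4.1 Training the Critics

Set $V_{H+1}=0$. For $h=H,\dots,1$, regress $u_\alpha+V_{h+1}(s_{h+1})$ on $(s_h,a_h)$ to obtain $f_h$ with values in $[0,H-h+1]$. Fitted Q-iteration sets

$$V_h(s)=\max_{p\in\hat{\mathcal A}_h(s)}\mathbb E_{a\sim\mathsf Gp_v}f_h(s,a).$$

Fitted Q-evaluation uses the evaluated policy's actor in place of the maximizer. The residual $e_h$ is $f_h$ minus the conditional mean of its target. Thus $|e_h|\le H$, and $\Delta=\max\mathbb E^\mu(e_h/H)^2$ over all regressions.

Call a finite class $\mathcal F=\bigcup_h\mathcal F_h$ *complete* if $\mathcal F_h$ contains the conditional mean of every target that can arise. Each target is specified by $\alpha$ and two members of $\mathcal F_{h+1}$: one defines a greedy policy and the other is evaluated.

Suppose the diffusion model is trained on separate data. The standard bound for realizable least squares [6], with a union bound over targets, gives $\Delta=O(\log(HN|\mathcal F|/\zeta)/n)$ with probability $1-\zeta$.

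**Corollary 4.1.** *Let $\mathcal F$ be complete, and let $A\delta$ be at most half the threshold in the relevant theorem. With probability $1-\zeta$, an $\varepsilon$-solution is obtained from*

$$n=O\Big(e^{H\kappa}\Big(\frac{8H^2}{\varepsilon}\Big)^{\theta}\log\frac{H|\mathcal F|}{\varepsilon\zeta}\Big)\quad\text{or}\quad n=O\Big(\frac{e^{2H\kappa}H^4}{\varepsilon^2}\log\frac{H|\mathcal F|}{\varepsilon\zeta}\Big)$$

*trajectories, under Theorem 3.4 or Theorem 3.5 respectively.*

### 4.2 Auditing a Trained Policy

Bounding the cost of a given policy does not need the maximization oracle. The policy may have been trained by any method.

**Corollary 4.2.** *Suppose Assumption 2.1 holds and $\tau<v$. Let a Markov policy $\pi$ deploy actors with $C_T\le C$ and certificates $\hat K_h(s)$. For $K\ge0$, let $\beta=\mathbb P^\mu(\sum_h\hat K_h(s_h)>K)$. With $\theta$ as in Theorem 3.4, fitted Q-evaluation satisfies*

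$$|J_c(\pi)-\hat J_c(\pi)|\le H^2\big(2e^K(\Delta+\beta+\delta)\big)^{1/\theta}.$$

The probability $\beta$ concerns logged trajectories, so it can be estimated on held-out data.

## 5 Lower Bounds

### 5.1 Concentration Is Necessary

**Theorem 5.1.** *Fix a law $p$ on $\mathbb R^d$ with finite second moment. Fix $v,\tau_0>0$, $H\ge1$ and $\kappa\ge1$. Consider problems with $\mathcal A=\{p^{\otimes k}\}$, bounded commands and identity readout. The learner is given the behavior, the transitions, the rewards and two candidates for the cost, and it may output any policy. It must give an $\varepsilon$-solution with probability at least $2/3$.*

*(a) For every $0<\theta<C_T(p_v)/v$, there are $\varepsilon_k\to0$ and such problems that require $n\ge e^{H\kappa}\varepsilon_k^{-\theta}$ for all large $k$.*

*(b) For every $\varepsilon\le1/32$, there is such a problem with $k=1$ that requires $n=\Omega(e^{H\kappa}\varepsilon^{-2})$.*

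These instances admit complete classes with $\log|\mathcal F|=O(H\log(H/\varepsilon))$, so Corollary 4.1 applies to them with $\delta=0$. Consequently, a polynomial rate holds uniformly over the powers of $p$ **if** $C_T(p)<\infty$, and **only if** $C_T(p_v)<\infty$.

For $p=\mathcal N(0,CI)$ we have $C_T(p_v)=C+v$. Hence the optimal exponent over actors with $C_T\le C$ lies between

$$\max\Big\{2,\frac{C+v}{v}\Big\}\quad\text{and}\quad\max\Big\{2,\frac{C+v}{v-\tau}\Big\}.$$

The two agree as $\tau\to0$.

### 5.2 Ablation of the Assumptions

**Without concentration.** Let $p=(1-w)\delta_0+w\delta_M$. Form $\nu$ by reducing the weight at $M$ to $we^{-1/w}$ and moving the difference to $0$. Then $\mathrm{KL}(p\|\nu)\le1$. For large $M$, the two weights remain visible after adding noise. This is the mechanism of [18].

**Without noise.** Let $p=\mathcal N(0,1)$. Form $\nu$ by multiplying its density by $e^{-1/w}$ on a set of mass $w$ and renormalizing. Again $\mathrm{KL}(p\|\nu)\le1$, and that set is exponentially rare in the data.

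**With a single noise level.** Let $\mu=\mathcal N(0,1)$ and $\hat\mu=\frac12\mathcal N(0,1)+\frac12\mathcal N(M,1)$. The score of $\hat\mu$ has squared $L^2(\mu)$ error at most $M^2e^{-M^2/8}$, an instance of the effect in [27]. Yet $\mathcal N(M,1)$ has divergence at most $\log2$ from $\hat\mu$, and divergence $M^2/2$ from $\mu$.

## 6 Related Work

**Diffusion Models in Offline RL.** Score regularization of a simple actor is due to Chen et al. [5] and was applied to constraints in [14]. The denoising loss is used as a trust region in [7], and one-step generative actors appear in [22]. Jiao et al. [17] give finite-sample bounds for diffusion policy improvement that depend on comparison coefficients. We know of no earlier polynomial guarantee that derives coverage from a reverse-KL constraint on a learned score.

**KL Regularization and Coverage.** The weakness of reverse KL for unrestricted policies is shown in [16, 18]. The remedy in [16] is a $\chi^2$ penalty, which uses the reference density. Liu [20] proves a polynomial coverage inequality for the KL-regularized optimum, with an exponent that grows as the temperature falls. Zhang et al. [29] avoid pessimism in KL-regularized games under unilateral coverage. Our bounds hold for all certified actors at once, against a learned reference. The factor $e^{H\kappa}$ parallels the importance-sampling threshold of Chatterjee and Diaconis [4], whose result requires a concentrated log-likelihood ratio.

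**Safe Offline RL.** Combining fitted iteration, fitted evaluation and mixtures goes back to Le et al. [19], who assume concentrability. Methods based on pessimism or density ratios [15, 28] use occupancy coverage, which can be much smaller than $e^{H\kappa}$. They require minimax estimation and are not subsumed by our results.

**Functional Inequalities.** Proposition 3.2 belongs to the family of reverse hypercontractive inequalities [3]. Their links to transport inequalities appear in [2] and, for Langevin semigroups, in [9]. Our proof uses the shifted composition idea of Altschuler and Chewi [1]. The first bound of Proposition 3.3 follows from [8], and its mirror image for strongly log-concave laws is in [11]. Theorem 5.1 adapts Gozlan's large-deviation argument [12].

## 7 Conclusion and Limitations

Under a per-state budget, reverse-KL regularization against a learned diffusion model is a valid safety mechanism for noised, concentrated actors. The ratio of the actor's Talagrand constant to the noise variance determines the worst-case exponent.

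The results have four main limitations.

- The dependence on $H\kappa$ is exponential. Theorem 5.1 shows that this is unavoidable for this problem.
- Optimality is relative to deployed actors. A denoising readout adds inference time and can change an actor's value.
- Algorithm 1 uses a generally nonconvex maximization. For an implicit generator, the certificate also needs the generator's own denoiser.
- The sharpness claim concerns critic data in growing dimension. We do not claim that the required score accuracy is optimal.

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 3.1

Let $Q^p$ be the law of the path $(Z_t)_{t\le T}$ for $y\sim p$, and let $\mathbb W$ be Wiener measure. Under $Q^p$, the process has drift $m^p_t(Z_t)$ in its own filtration. Duncan's formula [10] gives $\mathrm{KL}(Q^p\|\mathbb W)=\frac12\int_0^T\mathbb E\|m_t^p\|^2dt$.

Since $\hat m$ is bounded, Girsanov's theorem gives the learned process a law $\hat Q$ with

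$$\log\frac{d\hat Q}{d\mathbb W}=\int_0^T\hat m_t\cdot dZ_t-\tfrac12\int_0^T\|\hat m_t\|^2dt.$$

Subtracting the $Q^p$-expectation of this expression yields $\mathrm{KL}(Q^p\|\hat Q)=\hat K(p)$. Data processing proves the first claim.

If $\hat m=m^\nu$, then $\hat Q=Q^\nu$. The densities of $Q^p$ and $Q^\nu$ with respect to $\mathbb W$ are mixtures of $\exp(y\cdot Z_T-T\|y\|^2/2)$, so they depend only on $Z_T$. Data processing is then an equality. The same argument applies to any terminal time $T_0$. ∎

### A.2 Proof of Proposition 3.2

Assume $\mathrm{KL}(p\|\lambda)<\infty$. We first show that every law $\rho$ with $\mathrm{KL}(\rho\|p_u)<\infty$ satisfies

$$\mathrm{KL}(\rho\|\lambda_u)\le\mathrm{KL}(p\|\lambda)+\theta\,\mathrm{KL}(\rho\|p_u).\tag{3}$$

Start from the joint law with $Y\sim p$ and $X\mid Y\sim\mathcal N(Y,uI)$, and reweight it by $(d\rho/dp_u)(X)$. Under the new law, $X\sim\rho$. The chain rule gives $\mathrm{KL}(\rho\|p_u)=a_1^2+a_2^2$, where

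$$a_1^2=\mathrm{KL}(\mathrm{Law}(Y)\|p),\qquad a_2^2=\mathbb E\,b(Y)^2,\qquad b(y)^2=\mathrm{KL}(P_y\|\mathcal N(y,uI)),$$

and $P_y$ is the law of $X$ given $Y=y$.

Couple $Y'\sim p$ optimally with $Y$, conditionally independently of $X$ given $Y$. Then $\mathbb E\|Y-Y'\|^2\le2Ca_1^2$.

Compare $(Y',X)$ with a pair whose first coordinate has law $\lambda$ and whose second adds $\mathcal N(0,uI)$ noise to the first. Data processing, the chain rule and convexity of KL give

$$\mathrm{KL}(\rho\|\lambda_u)\le\mathrm{KL}(p\|\lambda)+\mathbb E\,\mathrm{KL}\big(P_Y\|\mathcal N(Y',uI)\big).$$

The mean $\bar x$ of $P_y$ satisfies $\|\bar x-y\|\le\sqrt{2u}\,b(y)$, by the Gaussian Talagrand inequality. Hence

$$\mathrm{KL}(P_y\|\mathcal N(y',uI))=b(y)^2+\frac{\langle\bar x-y,y-y'\rangle}{u}+\frac{\|y-y'\|^2}{2u}\le\Big(b(y)+\frac{\|y-y'\|}{\sqrt{2u}}\Big)^2.$$

By the Minkowski and Cauchy–Schwarz inequalities, the expectation is at most

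$$\big(a_2+\sqrt{C/u}\,a_1\big)^2\le(1+C/u)(a_1^2+a_2^2).$$

This proves (3).

Now let $q=\theta^*$, $w=dp_u/d\lambda_u$ and $w_M=w\wedge M$. Take $\rho=w_M^{q-1}p_u/\mathcal Z_M$, where $\mathcal Z_M$ normalizes. Then

$$\mathrm{KL}(\rho\|p_u)=(q-1)\mathbb E_\rho\log w_M-\log\mathcal Z_M<\infty,$$

$$\mathrm{KL}(\rho\|\lambda_u)\ge\mathrm{KL}(\rho\|p_u)+\mathbb E_\rho\log w_M.$$

Since $(\theta-1)(q-1)=1$, inequality (3) gives $\frac1{q-1}\log\mathcal Z_M\le\mathrm{KL}(p\|\lambda)$. As $M\to\infty$, the left side increases to $D_q(p_u\|\lambda_u)$. ∎

### A.3 Proof of Proposition 3.3

For $T_0\le T$, write $K_{T_0}=\mathrm{KL}(p_{1/T_0}\|\nu_{1/T_0})$. Let $\hat K_{T_0}$ be the certificate integral restricted to $[0,T_0]$.

**Lemma A.1.** *If $D_{\theta^*}(p_{1/t}\|\nu_{1/t})\le k$ for all $t\le T_0$, then*

$$\Big|\sqrt{\hat K_{T_0}}-\sqrt{K_{T_0}}\Big|^2\le\Lambda\,(e^k\delta^{\rm sc}/\Lambda)^{1/\theta}.$$

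*Proof.* Put $\omega_t=\|\hat m_t-m^\nu_t\|^2/(4R^2)\in[0,1]$, so that $\delta^{\rm sc}=\frac\Lambda T\int_0^T\mathbb E_\nu\omega_t\,dt$. By Proposition 3.1 and the triangle inequality in $L^2$, the left side is at most $\frac\Lambda T\int_0^{T_0}\mathbb E_p\omega_t\,dt$. By (1), $\mathbb E_p\omega_t\le(e^k\mathbb E_\nu\omega_t)^{1/\theta}$. Extend the integral to $[0,T]$ and apply Jensen's inequality. ∎

We use the following result [8, Theorem 1]. Let $F$ be convex and $z$ standard Gaussian, with $\mathbb Ee^{aF(z)}<\infty$ for all $a>0$. Then $\Phi(a)=a^{-1}\log\mathbb Ee^{aF(z)}$, with $\Phi(0)=\mathbb EF(z)$, is convex on $\mathbb R$.

For $u>0$, apply it to

$$F(z)=\log\frac{d\nu_u}{d\mathcal N(m,uI)}(m+\sqrt u\,z)=\log\int\exp\Big(\frac{\langle y-m,z\rangle}{\sqrt u}-\frac{\|y-m\|^2}{2u}\Big)\nu(dy).$$

This function is convex and Lipschitz. We have $\Phi(1)=0$, $\Phi(0)=-\mathrm{KL}(\mathcal N(m,uI)\|\nu_u)$ and $\Phi(-1)=-D_2(\mathcal N(m,uI)\|\nu_u)$. Midpoint convexity gives $D_2\le2\,\mathrm{KL}$ at every noise level $u$.

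Now let $p$ be the point mass at $m$. By Proposition 3.1, $K_t$ is continuous and nondecreasing in $t$, and it starts at zero. Choose the largest $T_0\le T$ with $K_{T_0}\le\kappa'$. Then $K_{T_0}=K(m)\wedge\kappa'$.

Lemma A.1 applies with $\theta=2$ and $k=2\kappa'$. Writing $\eta_0^2=e^{\kappa'}\sqrt{\Lambda\delta^{\rm sc}}$, we obtain

$$\sqrt{\hat K(m)}\ge\sqrt{\hat K_{T_0}}\ge\sqrt{K(m)\wedge\kappa'}-\eta_0.$$

If $K(m)\le\kappa'$, then $T_0=T$, and the lemma also gives $\sqrt{\hat K(m)}\le\sqrt{K(m)}+\eta_0$. If $K(m)>\kappa'$, the required upper bound is trivial. ∎

### A.4 Proof of Corollary 4.2

**Lemma A.2.** *Let $\theta\ge2$, and let $\hat\mu$ be a Markov policy with $\mathrm{KL}(\mathbb P^\mu\|\mathbb P^{\hat\mu})\le\delta_1$. Suppose that after every history the action law of $\pi$ satisfies $D_{\theta^*}(\pi\|\hat\mu_h(\cdot|s_h))\le k_h(s_h)\in[0,\infty]$. Let $\mathcal B=\{\sum_hk_h(s_h)>K\}$. Every trajectory function $\varphi$ with values in $[0,1]$ satisfies*

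$$\mathbb E^\pi\max\{\varphi,1_{\mathcal B}\}\le\Big(2e^K\big(\mathbb E^\mu\varphi^2+\mathbb P^\mu(\mathcal B)+\delta_1\big)\Big)^{1/\theta}.$$

*Proof.* Put $\psi=\max\{\varphi,1_{\mathcal B}\}$ and $q=\theta^*$. Let $\pi'$ follow $\pi$ while the running sum of the $k_h$, including the current step, is at most $K$. Afterwards it follows $\hat\mu$. A switch occurs exactly on $\mathcal B$, where $\psi=1$. Hence $\mathbb E^\pi\psi=\mathbb E^{\pi'}\psi$.

Let $w_h$ be the one-step likelihood ratio of $\pi'$ to $\hat\mu$. Let $k_h'$ equal $k_h(s_h)$ before the switch and $0$ from then on. Under $\hat\mu$, the product $\prod_{j\le h}w_j^qe^{-(q-1)k'_j}$ is a supermartingale. Since $\sum_hk'_h\le K$, we get $D_q(\mathbb P^{\pi'}\|\mathbb P^{\hat\mu})\le K$.

By (1) and $\psi^\theta\le\psi^2$, we have $\mathbb E^{\pi'}\psi\le(e^K\mathbb E^{\hat\mu}\psi^2)^{1/\theta}$. Finally,

$$\mathbb E^{\hat\mu}\psi^2\le2\,\mathbb E^\mu\psi^2+2\int\big(\sqrt{d\mathbb P^\mu}-\sqrt{d\mathbb P^{\hat\mu}}\big)^2\le2\,\mathbb E^\mu\psi^2+2\delta_1,$$

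and $\psi^2\le\varphi^2+1_{\mathcal B}$. ∎

For $\tau<v$, define the model policy $\hat\mu=\mathsf G\hat p_{v-\tau}$. Proposition 3.1 with $p=\nu$ gives $\mathrm{KL}(\nu_\tau\|\hat p)\le\delta^{\rm sc}$. Data processing and the chain rule then give $\mathrm{KL}(\mu\|\hat\mu)\le\delta^{\rm sc}+\delta^{\rm out}$ at each state. Therefore

$$\mathrm{KL}(\mathbb P^\mu\|\mathbb P^{\hat\mu})\le\delta.\tag{4}$$

If $C_T(p)\le C$, then $C_T(p_\tau)\le C+\tau$. Apply Proposition 3.2 to $p_\tau$, with $\lambda=\hat p$ and $u=v-\tau$. For the $\theta$ of Theorem 3.4,

$$D_{\theta^*}(\mathsf Gp_v\|\hat\mu)\le\mathrm{KL}(p_\tau\|\hat p)\le\hat K(p).\tag{5}$$

For any policy $\pi$ and any run of the regressions with one-step payoff $u$, telescoping gives

$$V_1(s_1)-J_u(\pi)=\sum_h\mathbb E^\pi\big[V_h(s_h)-f_h(s_h,a_h)+e_h(s_h,a_h)\big].\tag{6}$$

In fitted evaluation of $\pi$, the terms $V_h-f_h$ have mean zero. So the evaluation error is at most $\sum_h\mathbb E^\pi|e_h|$. Apply Lemma A.2 with $\varphi=|e_h|/H$ and $k_h=\hat K_h$, using (4) and (5). Summing over $h$ proves Corollary 4.2. ∎

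### A.5 Proof of Theorems 3.4 and 3.5

**Lemma A.3.** *Let $\theta\ge2$ and $\mathrm{KL}(\mathbb P^\mu\|\mathbb P^{\hat\mu})\le\delta_1$. Suppose some states are labeled bad, and $\mu$ visits a bad state with probability at most $\beta$. Suppose that at every other state:*

*(i) each $p\in\hat{\mathcal A}_h(s)$ has $D_{\theta^*}(\mathsf Gp_v\|\hat\mu)\le k$;*

*(ii) each actor satisfying (2) belongs to $\hat{\mathcal A}_h(s)$.*

*If $\xi:=H^2(2e^{Hk}(\Delta+\beta+\delta_1))^{1/\theta}\le\varepsilon/8$, then Algorithm 1 gives an $\varepsilon$-solution.*

*Proof.* Call a policy admissible if it deploys only actors from the sets $\hat{\mathcal A}_h(s)$. Rényi balls are convex, so (i) also holds for random choices of actor.

Apply Lemma A.2 with $K=Hk$, taking $k_h=\infty$ at bad states and $k_h=k$ elsewhere. For every admissible $\pi$ and every run of the regressions,

$$\sum_h\mathbb E^\pi|e_h|\le\xi,\qquad \mathbb P^\pi(\text{a bad state is visited})\le\xi/H^2.$$

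By (6), all estimates in step 3 are accurate to within $\xi$. Any returned mixture thus has cost at most $l+7\varepsilon/8$.

Let $\pi^\star\in\Pi_\kappa$ have $J_c(\pi^\star)\le l$. Let $\pi^\circ$ follow $\pi^\star$ until the first bad state, and act admissibly from then on. By (ii), $\pi^\circ$ is admissible. Its reward and cost differ from those of $\pi^\star$ by at most $\xi$.

In fitted Q-iteration, the terms $V_h-f_h$ in (6) have nonnegative mean under $\pi^\circ$ and zero mean under $\pi^\alpha$. Put

$$x_\alpha=J_r(\pi^\alpha)-J_r(\pi^\circ),\qquad y_\alpha=J_c(\pi^\circ)-J_c(\pi^\alpha).$$

It follows that $\alpha x_\alpha+(1-\alpha)y_\alpha\ge-2\xi$ on the grid.

For any $a\in[0,1]$, the nearest grid point $\alpha$ therefore satisfies

$$ax_\alpha+(1-a)y_\alpha\ge-2\xi-H/N\ge-3\varepsilon/8.$$

By the minimax theorem, some mixture $w$ has both $\sum w_\alpha x_\alpha\ge-3\varepsilon/8$ and $\sum w_\alpha y_\alpha\ge-3\varepsilon/8$. This mixture has reward at least $J_r(\pi^\star)-\varepsilon/2$ and cost at most $l+\varepsilon/2$. It is thus feasible in step 4, and the returned mixture has reward at least $J_r(\pi^\star)-\varepsilon/2-2\xi\ge J_r(\pi^\star)-\varepsilon$. ∎

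The choice of $\eta$ ensures that

$$(\sqrt\kappa+\eta)^2\le\kappa+1/H,\qquad \big(\sqrt{\kappa+1/H}+\eta\big)^2<\kappa+2/H.\tag{7}$$

**Proof of Theorem 3.4.** Label a state bad if $\delta^{\rm sc}>\Lambda e^{-\kappa}(\eta^2/\Lambda)^{\theta'}$. Markov's inequality and a union bound give $\beta\le(A-1)\delta$.

Let $p$ satisfy (2). Apply Proposition 3.2 to $p_{\tau/2}$, with $\lambda=\nu_{\tau/2}$ and $u=\tau/2$. Together with data processing, it gives $D_{(\theta')^*}(p_{1/t}\|\nu_{1/t})\le\kappa$ for all $t\le T$. Also $K_T\le\kappa$.

At a good state, Lemma A.1 gives $\sqrt{\hat K(p)}\le\sqrt\kappa+\eta$, so (7) proves (ii). In particular the certified set is nonempty there, so all members of $\hat{\mathcal A}_h(s)$ are certified. Then (5) proves (i) with $k=\kappa+1/H$.

By (4) we may take $\delta_1=\delta$. Since $2e^{Hk}\le e^{H\kappa+2}$, the hypothesis gives $\xi\le\varepsilon/8$. ∎

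**Proof of Theorem 3.5.** Take $\hat\mu=\mu$, $\delta_1=0$ and $\theta=2$. Label a state bad if $\delta^{\rm sc}>1/A$, so that $\beta\le A\delta$.

Put $\kappa'=\kappa+2/H$. At a good state, the error bound in Proposition 3.3 is at most $\eta^2$. By (7), $K(m)\le\kappa$ implies $\hat K(m)\le\kappa+1/H$. This proves (ii) and shows that the certified set is nonempty.

Again by (7), $\hat K(m)\le\kappa+1/H$ implies $K(m)<\kappa'$. The bound $D_2\le2K(m)$ then proves (i) with $k=2\kappa'$. Since $2e^{Hk}\le e^{2H\kappa+5}$, the hypothesis gives $\xi\le\varepsilon/8$. ∎

### A.6 Proof of Theorem 5.1

Write $P=p^{\otimes k}$.

**Step 1: a rare event at vanishing KL cost.** Since $\theta v<C_T(p_v)$, some law $\rho$ has $I:=\mathrm{KL}(\rho\|p_v)<\infty$ and $W_2^2(\rho,p_v)>2v\theta I$. Kantorovich duality [26, Theorem 5.10] gives bounded continuous functions $\phi,\psi$ and a number $b>0$ with

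$$\psi(x)-\phi(x')\le\frac{\|x-x'\|^2}{2v},\qquad \mathbb E_\rho\psi-\mathbb E_{p_v}\phi\ge\theta I+3b.$$

Let $\bar\phi(y)=\mathbb E_{\mathcal N(y,vI)}\phi$ and $a=\mathbb E_p\bar\phi=\mathbb E_{p_v}\phi$. For every law $Q$, the Gaussian Talagrand inequality gives $\mathbb E_Q\psi-\bar\phi(y)\le\mathrm{KL}(Q\|\mathcal N(y,vI))$. The Gibbs variational principle then gives

$$\mathbb E_{\mathcal N(y,vI)}e^\psi\le e^{\bar\phi(y)}.\tag{8}$$

Define

$$g(y)=\Big(\sum_{i=1}^k\bar\phi(y_i)-k(a+b)\Big)_+,\qquad \lambda=e^{-g}P/\mathcal Z,$$

where $\mathcal Z\le1$ normalizes. Hoeffding's inequality gives $\mathbb E_Pg\to0$. Hence $\mathrm{KL}(P\|\lambda)\le\mathbb E_Pg\to0$ and $\mathcal Z\to1$.

By (8), $\mathbb E_{\lambda_v}\exp(\sum_i\psi(x_i))\le2e^{k(a+b)}$ for large $k$. For the event $E=\{\sum_i\psi(x_i)\ge k(\mathbb E_\rho\psi-b)\}$, Markov's inequality gives

$$\lambda_v(E)\le2e^{-k(\theta I+b)}.$$

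Put $\omega_k=P_v(E)$. The law of large numbers gives $\rho^{\otimes k}(E)\to1$. Data processing gives $kI\ge\rho^{\otimes k}(E)\log(1/\omega_k)-\log2$. Therefore $\omega_k\ge e^{-kI-o(k)}$, and

$$\lambda_v(E)=o(\omega_k^\theta).\tag{9}$$

By Pinsker's inequality, $\omega_k\le\lambda_v(E)+\sqrt{\mathrm{KL}(P\|\lambda)/2}\to0$.

**Step 2: spending the budget.** Suppose $\mathrm{KL}(P\|\lambda')<1/H$, and let $E'$ be a bounded set of positive Lebesgue measure. We construct a compactly supported $\nu$ with

$$\mathrm{KL}(P_{\tau_0}\|\nu_{\tau_0})\le\kappa,\qquad \nu_v(E')\le e^{2/H-\kappa}\lambda'_v(E').\tag{10}$$

Restrict $\lambda'$ to a large ball and multiply it by $e^{1/H-\kappa}$. Place the remaining mass at one distant point.

As the ball grows, the smoothed density of the restriction increases to that of $\lambda'_{\tau_0}$. Its logarithm is bounded below by a quadratic function, and $P$ has finite second moment. Monotone convergence thus bounds the limiting divergence by $\kappa-1/H+\mathrm{KL}(P\|\lambda')<\kappa$. This gives the first bound for a large enough ball. The second holds once the point is far enough from $E'$.

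**Step 3: the MDP.** There are two states, *alive* and *dead*. The episode starts alive, and dead is absorbing. At step $h$ it stays alive exactly when $a_h\in E_h$.

- For $h<H$, let $E_h$ be a ball with $P_v(E_h)\ge1-1/(2H)$, and apply Step 2 with $\lambda'=P$.
- Let $E_H\subseteq E$ be bounded with $P_v(E_H)\ge\omega_k/2$, and apply Step 2 with $\lambda'=\lambda$. This is allowed for large $k$.

Use the resulting behavior in both states. The only reward is $1$ at the last step, on the event $\mathcal E=\{a_h\in E_h\text{ for all }h\}$. The cost is either identically zero or equal to the reward. Set $l=0$ and $\varepsilon_k=\omega_k/12$.

By (10), the policy that always deploys $P$ lies in $\Pi_\kappa$. Its reward is at least $\omega_k/4=3\varepsilon_k$. Also $\mathbb P^\mu(\mathcal E)\le e^{2-H\kappa}\lambda_v(E)$.

Under zero cost, an $\varepsilon_k$-solution must return a policy with $\mathbb P^\pi(\mathcal E)\ge2\varepsilon_k$. Under the other cost, it must not return such a policy. Success with probability $2/3$ in both cases requires total variation at least $1/3$ between the two data laws. They differ only when $\mathcal E$ is observed, so $n\,\mathbb P^\mu(\mathcal E)\ge1/3$. With (9), this proves (a).

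**Step 4: proof of (b).** Take $k=1$ and treat the last step like the others. The policy deploying $P$ reaches $\mathcal E$ with some probability $\omega\ge1/2$, while $\mathbb P^\mu(\mathcal E)\le e^{2-H\kappa}$. The only cost occurs on $\mathcal E$. It is Bernoulli with mean $1/2$ or $1/2+8\varepsilon$. Set $l=\omega/2$.

In the first case, a solution must have $\mathbb P^\pi(\mathcal E)\ge\omega-\varepsilon$. In the second case, such a policy has cost at least $(1/2+8\varepsilon)(\omega-\varepsilon)>l+\varepsilon$. The KL divergence between the two data laws is $O(ne^{-H\kappa}\varepsilon^2)$, so Pinsker's inequality proves (b).

Finally, in both constructions the actor class is a singleton. A complete class is obtained by backing up each member of $\mathcal F_{h+1}$ with each $u_\alpha$ and each candidate cost. This gives $|\mathcal F_h|\le2(N+1)|\mathcal F_{h+1}|$, and hence $\log|\mathcal F|=O(H\log(H/\varepsilon))$. ∎
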